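\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.05in]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}

\title{When Is Robustness Just Risk Aversion?\\
Sharp Conditions for Epstein-Zin Utility\\ with a Recursive Entropy Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks
\begin{document}
\maketitle

\textbf{Abstract.} Consider an Epstein-Zin investor with risk aversion $\gamma$, elasticity of intertemporal substitution $\psi$ and robustness parameter $a$, whose entropy penalty is scaled by her continuation utility. She is commonly identified with a non-robust investor of risk aversion $\gamma+a$. We determine exactly when this is correct, for a finite horizon, Brownian information, a positive bequest, all equivalent measures as alternative models, and $\gamma,\gamma+a,\psi\neq1$. The two certainty equivalents agree on all admissible plans if and only if $\gamma>1$ or $\gamma+a<1$. In the remaining range, if $\psi<1$, the robust certainty equivalent is either the non-robust one or zero. The optimal values agree on every convex budget set containing a plan bounded away from zero. The optimal plans agree on all such sets if and only if $\gamma+a<1$ or $\gamma+a\psi>1$. Otherwise there is a complete arbitrage-free market in which the classical rule has robust certainty equivalent zero and no robust optimum exists. For an explicit set of parameters the same happens in a Hull-White model.

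\textbf{Key words:} stochastic differential utility, robust control, recursive penalty, observational equivalence, strict local martingale, Hull-White model.

\section{Introduction}

Stochastic differential utility, due to Duffie and Epstein \cite{DE}, separates the risk aversion $\gamma$ of an investor from her elasticity of intertemporal substitution (EIS) $\psi$. The associated consumption and portfolio problem has been treated by utility gradients in Duffie and Skiadas \cite{DS} and Schroder and Skiadas \cite{SS}, by dynamic programming in Kraft, Seifried and Steffensen \cite{KSS}, and by backward stochastic differential equations (BSDEs) in Xing \cite{Xing}. In these works the investor trusts her model.

Anderson, Hansen and Sargent \cite{AHS} let an adversary distort the model at a cost measured by relative entropy. Maenhout \cite{M04} scaled this cost by the level of utility, which makes the problem homothetic. He observed that an investor with robustness parameter $a$ then has the Bellman equation of a non-robust investor with risk aversion $\gamma+a$; see also \cite{M06} and Liu \cite{Liu}. This \emph{observational equivalence} is the usual reason for saying that robustness cannot be told apart from risk aversion in diffusion models. Skiadas \cite{Sk} established the connection between robust control and recursive utility without Markov structure, under integrability conditions. Chen, Park and Wong \cite{CPW} proved it for singular dividend streams, with $\gamma=0$, $a<1$ and square-integrability conditions on the distortions. Without consumption, such identities are relatives of the formula of Bou\'e and Dupuis \cite{BD}; see Criens, Hartmann and Kupper \cite{CHK} for an $L^p$ variational formula.

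Pu and Zhang \cite{PZ} proved a verification theorem for the robust Epstein-Zin problem and solved a Heston model, with the penalty scaled by the value function. They left two questions. Their Remark 3.3 asks whether the penalty can itself be recursive. Their Remark 4.3 conjectures, from simulations, that the $\gamma+a$ rule holds in their model.

In this paper the penalty is recursive, in the sense that it is scaled by the continuation utility of the plan being evaluated. The adversary may choose any equivalent measure. We ask for which parameters the $\gamma+a$ rule is true in every market. We work on a finite horizon in a Brownian filtration, with a positive bequest and $\gamma,\gamma+a,\psi\ne1$. A plan is admissible if its non-robust certainty equivalent is positive, and a budget set is a convex set of plans which contains a plan bounded away from zero. No Markov structure, moment condition or monotonicity of the aggregator is assumed. The answer depends on what is compared.
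\begin{center}
\begin{tabular}{lll}
\hline
The two investors have the same & if and only if & Theorem\\
\hline
certainty equivalent of every admissible plan & $\gamma+a<1$ or $\gamma>1$ & \ref{equiv}\\
optimal plans in every budget set & $\gamma+a<1$ or $\gamma+a\psi>1$ & \ref{policy}, \ref{sharp}\\
optimal value in every budget set & (always) & \ref{policy}\\
\hline
\end{tabular}
\end{center}

The positive half of the first line rests on the known completion of squares, and only its generality is new. Our main contribution concerns the range $\gamma<1<\gamma+a$. This range contains every time-additive robust investor ($\gamma=1/\psi$) whose EIS and effective risk aversion both exceed one. Here the adversary may have a doubling strategy which the Bellman equation does not detect. For $\psi<1$ we prove a zero-one law (Theorem \ref{zeroone}): either the equivalence is exact, or the adversary can make the realized utility arbitrarily small almost surely, penalty included, and the robust certainty equivalent is zero.

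The second contribution is the threshold $\gamma+a\psi=1$. Above it, optimality of a plan forces a moment bound which excludes doubling. For $\gamma+a\psi\le1<\gamma+a$ this protection is lost, and the rule obtained from the Bellman equation can be as bad as possible. Two investors with the same $\gamma+a$ and the same EIS can then be told apart by their choices. The failures depend on the freedom given to the adversary. Off the threshold they occur with models of finite relative entropy, but they cannot occur under Novikov's condition (Remark \ref{class}).

Section 2 compares the two utilities. Section 3 compares the two optimization problems. Section 4 exhibits the failure in a Hull-White model, within the parameter restriction used for the closed forms of \cite{PZ}.

\section{Equivalence theorem and zero-one law}

\subsection{Utility with a recursive penalty}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\F_T,\Pp)$, where $T<\infty$ and $(\F_t)_{0\le t\le T}$ is its augmented filtration. We write $\E_t$ for conditional expectation and $\mathcal E$ for the stochastic exponential. The letter $C$ denotes positive constants which may change from line to line. Fix $\delta,\gamma,a,\psi>0$ with $\gamma,\gamma+a,\psi\neq1$, and set
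\[
p=1-\gamma,\quad \Gamma=\gamma+a,\quad q=\Gamma-1=a-p,\quad \rho=1-\frac1\psi,\quad g(x)=\delta\,\frac{x^\rho-1}{\rho}.
\]
The function $g$ is increasing and strictly concave, and $g(1)=0$. The range $\gamma<1<\gamma+a$ is the range $p,q>0$.

\begin{definition}
A plan $c$ consists of a progressive consumption rate $c_t\ge0$ with $\int_0^Tc_t^\rho dt<\infty$ a.s.\ and an $\F_T$-measurable bequest $\xi\in(0,\infty)$. A model is a probability measure $\Q\ll\Pp$.
\end{definition}

The density process of a model is $D=\mathcal E(M)$, $M=\int v\cdot dW$, until it hits zero, which happens exactly when $\langle M\rangle$ diverges. We call $v$ the distortion and put
\[
K_t=\frac1{2a}\int_0^t|v_s|^2ds .
\]
Under $\Q$, the process $W^\Q=W-\int v\,dt$ is a Brownian motion, and $\log D=M^\Q+aK$ with $M^\Q=\int v\cdot dW^\Q$. The relative entropy of $\Q$ is $a\E^\Q[K_T]$. The adversary will be restricted to models $\Q\sim\Pp$. The other models are only a tool.

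For $\Q\sim\Pp$, the utility with recursive penalty is described by
\begin{equation}\label{rec}
I_t=\E^\Q_t\Big[\int_t^T\Big(f(c_s,I_s)+\frac{(1-\gamma)I_s}{2a}|v_s|^2\Big)ds+\frac{\xi^{1-\gamma}}{1-\gamma}\Big].
\end{equation}
Here $f$ is the Epstein-Zin aggregator, that is, $f(c,I)=U^pg(c/U)$ when $I=U^p/p$. We work with the certainty equivalent $U$. For a positive continuous semimartingale $U$, write $d\log U=dV+z\cdot dW$ with $V$ of finite variation, and define
\begin{equation}\label{Lam}
d\Lambda=dV+\Big(g(c/U)-\frac q2|z|^2\Big)dt,\qquad
d\Lambda^\Q=d\Lambda+\frac1{2a}|v+az|^2dt .
\end{equation}
For $S=U\exp(\int_0^\cdot g(c/U)dt)$, It\^o's formula gives
\begin{equation}\label{ito}
dS^{-q}=-qS^{-q}(d\Lambda+z\cdot dW),\qquad
d(Se^K)^p=p(Se^K)^p(d\Lambda^\Q+z\cdot dW^\Q).
\end{equation}
So $d\Lambda^\Q=0$ is the differential form of \eqref{rec}, and $d\Lambda=0$ is the non-robust Epstein-Zin equation with risk aversion $\gamma+a$.

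We call $U$ an \emph{upper solution} if $\Lambda$ is nonincreasing and $U_T\ge\xi$, a \emph{lower solution} if $\Lambda$ is nondecreasing and $U_T\le\xi$, and a solution if it is both. With $\Lambda^\Q$ in place of $\Lambda$ we speak of $\Q$-upper and $\Q$-lower solutions.

\begin{definition}\label{util}
With $\inf\emptyset=\infty$ and $\sup\emptyset=0$, set
\begin{align*}
J(c)&=\begin{cases}\inf\{U_0: U\text{ upper solution}\},&\gamma+a<1,\\
\sup\{U_0: U\text{ lower solution}\},&\gamma+a>1,\end{cases}\\
I(c;\Q)&=\begin{cases}\inf\{U_0: U\ \Q\text{-upper solution}\},&\gamma<1,\\
\sup\{U_0: U\ \Q\text{-lower solution}\},&\gamma>1.\end{cases}
\end{align*}
The non-robust certainty equivalent of $c$ is $J(c)$, and the robust one is
\[
R(c)=\inf_{\Q\sim\Pp}I(c;\Q).
\]
A plan is admissible if $J(c)>0$.
\end{definition}

This is the extension of a recursive utility by its smallest supersolution, in the spirit of Drapeau, Heyne and Kupper \cite{DHK} and Herdegen, Hobson and Jerome \cite{HHJ}. To see this, put
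\[
\theta=-q/\rho,\qquad Y_t=e^{-\delta\theta t}U_t^{-q},\qquad \alpha_t=\delta e^{-\delta t}c_t^\rho,\qquad \zeta=e^{-\delta\theta T}\xi^{-q}.
\]
Then the non-robust equation becomes
\begin{equation}\label{Y}
Y+\theta\int_0^\cdot Y^{1-1/\theta}\alpha\,dt\ \text{ is a local martingale},\qquad Y_T=\zeta .
\end{equation}
A positive continuous $Y$ is a \emph{supersolution} if this process is a local supermartingale and $Y_T\ge\zeta$. Subsolutions are defined symmetrically. Supersolutions correspond to lower solutions if $q>0$, and to upper solutions if $q<0$. The robust equation also has the form \eqref{Y}, under $\Q$, with
\begin{equation}\label{YQ}
\theta'=p/\rho,\qquad Y_t=e^{-\delta\theta't}(U_te^{K_t})^p,\qquad \alpha_t=\delta e^{-\delta t}(c_te^{K_t})^\rho,\qquad \zeta=e^{-\delta\theta'T}(\xi e^{K_T})^p .
\end{equation}
The next two lemmas hold for every $\theta\ne0$ and under every measure equivalent to $\Pp$.

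\begin{lemma}\label{comp}
Let $Y$ be a subsolution and $\bar Y$ a supersolution of \eqref{Y}, and let $m=\max(\theta,1)$.

(i) On $\{Y_t>\bar Y_t\}$, let $\bar\tau\le T$ be the first time after $t$ at which $Y=\bar Y$. Then $B=(Y^{1/m}-\bar Y^{1/m})^m$ is a local submartingale on $[t,\bar\tau]$.

(ii) If $Y$ is of class (D), then $Y\le\bar Y$.

(iii) If $Y\le\bar Y$, then $(\bar Y-Y)\exp(\int_0^\cdot\Delta\,dt)$ is a supermartingale, where
\[
\Delta=\theta\alpha\,\frac{\bar Y^{1-1/\theta}-Y^{1-1/\theta}}{\bar Y-Y}\ \text{ if }Y<\bar Y,\qquad \Delta=(\theta-1)\alpha Y^{-1/\theta}\ \text{ if }Y=\bar Y .
\]
\end{lemma}

\begin{proof}
On $x>y>0$ the function $(x^{1/m}-y^{1/m})^m$ is convex, increasing in $x$ and decreasing in $y$. So before $\bar\tau$ the drift of $B$ is at least
\[
-\theta\alpha\,(Y^{1/m}-\bar Y^{1/m})^{m-1}\big(Y^{1/m-1/\theta}-\bar Y^{1/m-1/\theta}\big)dt .
\]
This vanishes if $\theta\ge1$, and is nonnegative if $0<\theta<1$ or $\theta<0$. After localizing $Y$, bounded convergence extends the submartingale property up to $\bar\tau$. This proves (i). In (ii), $B\le Y$ is of class (D), so $B_t\le\E_t[B_{\bar\tau}]=0$ on $\{Y_t>\bar Y_t\}$, and this event is null. The process in (iii) is a nonnegative local supermartingale by the product rule.
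\end{proof}

\begin{lemma}\label{exist}
If \eqref{Y} has a supersolution, it has a smallest one $Y$, and $Y$ is a solution. Moreover, $Y$ is the increasing limit of solutions $Y^n$ with data $(\zeta\wedge n,\alpha^n)$, where $\theta\alpha^n\le\theta\alpha$ and
\[
Y^n\exp\Big(\theta\int_0^\cdot(Y^n)^{-1/\theta}\alpha^ndt\Big)\ \text{ is a bounded martingale.}
\]
\end{lemma}

\begin{proof}
We use the following stability fact. Let a monotone sequence of solutions lie between two positive continuous adapted processes, and let their data converge, with rates dominated by $\alpha$. Then the limit is a solution for the limiting data. Indeed, stop when one of the barriers, its reciprocal or $\int\alpha\,dt$ exceeds a given level. Dominated convergence and Doob's inequality give uniform convergence up to that time. These stopping times equal $T$ for all large levels, a.s.

Let $Y^0_t=\E_t[\zeta\wedge1]$. Put $\alpha^n=(\alpha\wedge n)1_{\{Y^0\ge1/n\}}$ if $\theta>0$, and $\alpha^n=\alpha$ if $\theta<0$. For $j\ge n$ consider the data $(\zeta\wedge n+1/j,\ \alpha^n\wedge j)$. Constants and the functions $(C+j(T-t))^\theta$ provide a deterministic subsolution and supersolution. After truncating the generator outside their range, the existence and comparison theorems for Lipschitz BSDEs \cite{EPQ} give a solution $Y^{n,j}$ bounded away from $0$ and $\infty$. It decreases in $j$ by Lemma \ref{comp}(ii). If $\theta>0$, then $Y^{n,j}\ge Y^0$. If $\theta<0$, then $Y^{n,j}\le n+1$, and hence
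\[
Y^{n,j}_t\ge\E_t\Big[(\zeta\wedge1)\exp\Big(\theta(n+1)^{-1/\theta}\int_0^T\alpha\,ds\Big)\Big]>0 .
\]
So $Y^n=\lim_jY^{n,j}$ is a bounded solution with data $(\zeta\wedge n,\alpha^n)$. By Lemma \ref{comp}(ii), $Y^n$ increases in $n$ and lies below every supersolution of \eqref{Y}. Its limit is therefore a solution and the smallest supersolution. The last process in the statement is a local martingale, and it is bounded by the choice of $\alpha^n$.
\end{proof}

Thus a positive finite value of $J(c)$ or $I(c;\Q)$ is attained by a solution. It is the usual value whenever \eqref{Y} has a solution of class (D). If $\gamma+a<1$, every plan is admissible.

Let $q>0$ and let $c$ be admissible. We call its largest lower solution $U$ the \emph{utility process}, and write
\[
k=\delta(c/U)^\rho=\rho\,g(c/U)+\delta,\qquad N=\Big(Ue^{\int_0^\cdot g(c/U)dt}\Big)^{-q}=Ye^{\theta\int_0^\cdot k\,dt}.
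\]
The process $N$ is a positive local martingale. Lemma \ref{exist} gives processes $U^n\downarrow U$ and $g^n$ such that
\begin{equation}\label{approx}
U^n_T\ge\xi,\qquad g^n\ge g(c/U^n),\qquad N^n=\Big(U^ne^{\int_0^\cdot g^ndt}\Big)^{-q}\ \text{ is a bounded martingale.}
\end{equation}

\subsection{Equivalence theorem}

The first lemma is the doubling strategy of the adversary. It is a stopped version of F\"ollmer's measure \cite{Fo} of a strict local martingale.

\begin{lemma}\label{double}
Let $\tau_0<\bar\tau$ be stopping times. Let $B$ be a continuous local submartingale on $[\tau_0,\bar\tau]$ which is positive before $\bar\tau$ and vanishes at $\bar\tau$. Let $\ell\ge1$ be finite and $\F_{\tau_0}$-measurable. Then there are a stopping time $\tau\ge\tau_0$ and a model $\Q$, with distortion vanishing outside $(\tau_0,\tau]$, such that $\Q$-a.s.
\[
\tau<\bar\tau,\qquad x:=\log(B_\tau/B_{\tau_0})\ge\ell,\qquad aK_\tau\le x-\sqrt x .
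\]
\end{lemma}

\begin{proof}
Let $A$ be the nondecreasing part of $B$. Put $D=(B/B_{\tau_0})\exp(-\int_{\tau_0}^\cdot dA/B)$ on $[\tau_0,\bar\tau)$, with $D=1$ before and $D=0$ afterwards. Then
\[
dD=B_{\tau_0}^{-1}\exp\Big(-\int_{\tau_0}^\cdot dA/B\Big)\,d(B-A)\quad\text{on }[\tau_0,\bar\tau],
\]
so $D=\mathcal E(M)$ is a continuous local martingale. Let $\tau$ be the first time at which
\[
\log D\ge\ell\quad\text{and}\quad\tfrac12\langle M\rangle\le\log D-\sqrt{\log D},
\]
with $\tau=\bar\tau$ if this does not happen before $\bar\tau$.

We show that $\E[D_\tau]=1$. Let $T_j$ be the first time at which $\log D=j$, or $T$ if there is none, and let $\Q_j$ have density $D_{\tau\wedge T_j}$. Under $\Q_j$, up to $\tau\wedge T_j$, we have $\log D=b(u)+u/2$ with $u=\langle M\rangle$. Here $b$ is a Brownian motion independent of $\F_{\tau_0}$, possibly on an extension. Let $u^*$ be the first $u$ with
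\[
b(u)+u/2\ge\ell\quad\text{and}\quad b(u)\ge\sqrt{b(u)+u/2}.
\]
It is finite by the law of the iterated logarithm. On $\{T_j<\tau\}$, the process $b(u)+u/2$ reaches $j$ before $u^*$. The law of $(b,\ell)$ does not depend on $j$, so $\E[D_\tau]\ge\Q_j(\tau\le T_j)\to1$.

Let $\Q$ have density $D_\tau$. Since $D_{\bar\tau}=0$, we have $\Q(\tau<\bar\tau)=1$. The inequalities follow because $x\ge\log D_\tau$ and $x-\sqrt x$ increases on $[1,\infty)$.
\end{proof}

The lemma can also be applied on an event in $\F_{\tau_0}$, with no distortion off that event. The next lemma returns to equivalent measures.

\begin{lemma}\label{eqv}
Let $\gamma<1<\gamma+a$.

(i) Let $\Q$ be a model, $\tau$ a stopping time, $G$ a positive continuous adapted process and $\eps>0$. There is a stopping time $\tau'\le\tau$ such that the model $\Q'$ with density $D_{\tau'}$ is equivalent to $\Pp$ and
\[
\E^{\Q'}\big[(G_{\tau'}e^{K_{\tau'}})^p;\ \tau'<\tau\big]\le\eps^p .
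\]

(ii) Let $c$ be a plan with $\E[\xi^p]<\infty$, and suppose that $\psi<1$ or $c_t\equiv0$. Put $G_t=\E_t[\xi^p]^{1/p}$. If for every $\eps>0$ there are $\Q$ and $\tau$ with $G_\tau e^{K_\tau}\le\eps$ $\Q$-a.s., then
\begin{equation}\label{strong}
\inf_{\Q\sim\Pp}\E^\Q\big[(\xi e^{K_T})^p\big]=0\qquad\text{and}\qquad R(c)=0 .
\end{equation}
\end{lemma}

\begin{proof}
(i) We have $\log(De^{pK})=M-\frac q{2a}\langle M\rangle$. This tends to $-\infty$, $\Pp$-a.s., when $D$ approaches zero. Let $\tau'$ be the minimum of $\tau$ and the first time at which $D(Ge^K)^p\le\eps^p$. Then $D_{\tau'}>0$ a.s., and the bound follows from the definition of $\tau'$.

(ii) On $\{\tau'=\tau\}$ we have $D_\tau>0$, so $G_\tau e^{K_\tau}\le\eps$ holds there $\Pp$-a.s. The distortion of $\Q'$ vanishes after $\tau'$. Hence, with the penalty of $\Q'$,
\[
\E^{\Q'}[(\xi e^{K_T})^p]=\E^{\Q'}[(G_{\tau'}e^{K_{\tau'}})^p]\le2\eps^p .
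\]
In \eqref{YQ} we have $\theta'\alpha\le0$, so the martingale $\E^{\Q'}_t[\zeta]$ is a supersolution. Thus $I(c;\Q')\le C\eps$.
\end{proof}

In (ii) the smallest solution under $\Q'$ is dominated by a martingale and so is of class (D). A collapse obtained from (ii) therefore does not come from the extension made in Definition \ref{util}.

\begin{theorem}\label{equiv}
Every admissible plan satisfies $R(c)\le J(c)$. If $\gamma>1$ or $\gamma+a<1$, then $R(c)=J(c)$ for every admissible plan. If $\gamma<1<\gamma+a$, there is a bounded admissible plan with $R(c)=0$.
\end{theorem}

\begin{proof}
Step 1: $R\ge J$ if $\gamma>1$ or $\gamma+a<1$.

By \eqref{Lam}, every lower solution is a $\Q$-lower solution, and every $\Q$-upper solution is an upper solution. The first fact settles $\gamma>1$ and the second settles $\gamma+a<1$.

\medskip
Step 2: $R\le J$ if $\gamma<1$.

Suppose that $U'_T\ge\xi$, that $g'\ge g(c/U')$, and that $S^{-q}$ is a local martingale for $S=U'\exp(\int_0^\cdot g'dt)$. Then $U'$ is an upper solution and $d\log S=z\cdot dW+\frac q2|z|^2dt$. For $v=-az$ we get
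\begin{equation}\label{worst}
\mathcal E\Big(\int_0^\cdot v\cdot dW\Big)=(S/S_0)^{-a}e^{-pK}.
\end{equation}
If $S$ is bounded away from zero, this is bounded, since $p>0$. It then defines a model $\Q\sim\Pp$ for which $U'$ is a $\Q$-upper solution, and so $R(c)\le U'_0$.

If $q>0$, apply this to $(U^n,g^n)$ from \eqref{approx} and let $n\to\infty$. If $q<0$, let $\bar U$ be any upper solution and put $g'=g(c/\bar U)$. The process $\bar N=(\bar Ue^{\int g'dt})^{-q}$ is a local supermartingale. Choose $A$ continuous and nondecreasing with $A_0=0$ such that $N'=\bar N+A+\eps$ is a local martingale. Then $U'=\bar U(N'/\bar N)^{-1/q}\ge\bar U$ has all the required properties, and $U_0'\to\bar U_0$ as $\eps\downarrow0$.

\medskip
Step 3: $R\le J$ if $\gamma>1$.

Fix $n$ in \eqref{approx}, put $S=(N^n)^{-1/q}$, and let $z$ belong to $U^n$. Let $T_j$ be the first time at which $\int|z|^2dt=j$, or $T$ if there is none. Let $\Q\sim\Pp$ have distortion $-az1_{[0,T_j]}$.

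Take a $\Q$-lower solution $\hat U$ with $\hat U_0>U^n_0$, and let $\bar\tau\le T$ be the first time at which $\hat U=U^n$. Before $\bar\tau$ we have $g(c/\hat U)\le g^n$. Since $p<0$, the second process in \eqref{ito}, formed with $\hat U$, is a $\Q$-supermartingale. Using \eqref{worst} on $\{\bar\tau\le T_j\}$, we obtain
\[
\hat U_0^p\ge\E^\Q\big[(S_{\bar\tau}e^{K_{\bar\tau}})^p;\ \bar\tau\le T_j\big]
=S_0^p\,\frac{\E[N^n_{\bar\tau};\ \bar\tau\le T_j]}{N^n_0}
\ge (U^n_0)^p\,\frac{\E[N^n_T;\ T_j=T]}{N^n_0}.
\]
Call the last fraction $\kappa_j\le1$. We have shown that $I(c;\Q)\le\kappa_j^{1/p}U^n_0$. Let $j\to\infty$, so that $\kappa_j\to1$, and then let $n\to\infty$.

\medskip
Step 4: Failure if $\gamma<1<\gamma+a$.

Let $B=\mathcal E(\int_0^\cdot(T-t)^{-1/2}dW^1)$. Then $B_T=0$ and $\Pp(\sup B\ge x)=1/x$ for $x\ge1$. Choose $s\in(q,a)$ and put $\xi=(\sup B)^{-1/s}\le1$, so that $\E[\xi^{-q}]<\infty$. Let $\tilde U_t=\E_t[\xi^{-q}]^{-1/q}$. If $\psi<1$, take $c_t=\tilde U_t$; then $\tilde U$ is a solution. If $\psi>1$, take $c_t=0$; then $e^{-\delta(T-t)/\rho}\tilde U_t$ is a solution. In both cases the plan is admissible.

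We have $G_t=\E_t[\xi^p]^{1/p}\le B_t^{-1/s}$. Lemma \ref{double} gives $\Q$ and $\tau$ with $G_\tau e^{K_\tau}\le e^{-(1/s-1/a)\ell}$ $\Q$-a.s. Since $\ell$ is arbitrary, Lemma \ref{eqv}(ii) yields $R(c)=0$.
\end{proof}

\subsection{Zero-one law}

In this subsection $\gamma<1<\gamma+a$, and $c$ is an admissible plan with utility process $U$. We show that the mechanism of Step 4 is the only way in which the equivalence can fail. Given a model, define, as long as $D>0$,
\[
\Pi_t=\begin{cases}
\Big(\delta\displaystyle\int_0^te^{-\delta s}(c_se^{K_s})^\rho ds+e^{-\delta t}(U_te^{K_t})^\rho\Big)^{1/\rho},&\psi<1,\\[2mm]
U_t\exp\Big(\displaystyle\int_0^tg(c_s/U_s)ds+K_t\Big),&\psi>1.
\end{cases}
\]
For $\psi<1$ this is the riskless utility of the realized path, after the investor has been credited with the penalty. We call $c$ \emph{ruinable} if for every $\eps>0$ there are a model $\Q$ and a stopping time $\tau$ with $\Pi_\tau\le\eps$ $\Q$-a.s.

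\begin{prop}\label{amplify}
If $R(c)<J(c)$, then $c$ is ruinable.
\end{prop}

\begin{proof}
There are $\hat\Q\sim\Pp$, with distortion $\hat v$, and a $\hat\Q$-upper solution $\hat U$ with $\hat U_0<U_0$. Let $\bar\tau\le T$ be the first time at which $\hat U=U$. Put $\hat g=g(c/\hat U)$ and $\hat S=\hat U\exp(\int_0^\cdot\hat g\,dt)$. Then $\hat g\ge g(c/U)$ on $[0,\bar\tau]$. Let $G=\hat U$ if $\psi<1$, and $G=\hat S$ if $\psi>1$.

\medskip
Step 1: There is a local submartingale $B$ on $[0,\bar\tau]$, positive before $\bar\tau$ and zero at $\bar\tau$, with $B\le G^{-q}$.

By \eqref{Lam}, $\hat U$ is an upper solution. If $\psi<1$, then $\theta>0$, and we apply Lemma \ref{comp}(i) to the subsolution $e^{-\delta\theta t}\hat U^{-q}$ and the solution $e^{-\delta\theta t}U^{-q}$. If $\psi>1$, take $B=\hat S^{-q}-(Ue^{\int\hat g\,dt})^{-q}$. By \eqref{ito}, the first term is a local submartingale and the second is a local supermartingale on $[0,\bar\tau]$.

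\medskip
Step 2: One round.

Fix $\eps>0$, and suppose that a model has been constructed up to a stopping time $\tau_0<\bar\tau$. First continue it with the distortion of Lemma \ref{double}, which ends at a time $\tau_1<\bar\tau$. Then
\[
G_{\tau_1}e^{K_{\tau_1}}\le B_{\tau_0}^{-1/q}e^{K_{\tau_0}}e^{-(1/q-1/a)\ell}.
\]
Since $q<a$, we can choose the $\F_{\tau_0}$-measurable $\ell$ so that this is at most $\eps$.

Next use the distortion $\hat v$ until $\tau_2=\inf\{t\ge\tau_1:\hat U_t\ge U_t/2\}$. By continuity, $\tau_2<\bar\tau$. On $[\tau_1,\tau_2]$ the process $(\hat Se^K)^p$ is a positive local supermartingale under the model being constructed, by \eqref{ito}. The maximal inequality shows that, with conditional probability at least $1/2$,
\begin{equation}\label{success}
\hat S_te^{K_t}\le2^{1/p}\hat S_{\tau_1}e^{K_{\tau_1}}\quad\text{for all }t\in[\tau_1,\tau_2].
\end{equation}
We then call the round successful, and claim that $\Pi_{\tau_2}\le C\eps$ with $C=2^{1+1/p}e^{\delta T/|\rho|}$.

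If $\psi>1$, this follows from $\Pi_{\tau_2}\le2\hat S_{\tau_2}e^{K_{\tau_2}}$. If $\psi<1$, put $\hat k=\delta(c/\hat U)^\rho$ and
\[
y_t=e^{-\delta t}(\hat U_te^{K_t})^\rho=(\hat S_te^{K_t})^\rho\exp\Big(-\int_0^t\hat k\,ds\Big).
\]
Since $\rho<0$, \eqref{success} gives $y_t\ge2^{\rho/p}y_{\tau_1}\exp(-\int_{\tau_1}^t\hat k\,ds)$. Therefore
\[
\Pi_{\tau_2}^\rho\ge2^\rho\Big(\int_{\tau_1}^{\tau_2}\hat k_ty_t\,dt+y_{\tau_2}\Big)\ge2^{\rho+\rho/p}y_{\tau_1}\ge2^{\rho+\rho/p}e^{-\delta T}\eps^\rho,
\]
which proves the claim.

\medskip
Step 3: Repetition.

Start the first round at time $0$. After an unsuccessful round start a new one at $\tau_2$, which is possible because $\tau_2<\bar\tau$. After a successful round stop distorting. Let $\Q_j$ be the model obtained from at most $j$ rounds. The models $\Q_j$ and $\Q_{j+1}$ differ only on the event that the first $j$ rounds fail, which has probability at most $2^{-j}$ under both. So the densities converge in $L^1(\Pp)$ to the density of a model $\Q$. Under $\Q$ some round succeeds a.s., and at its end $\Pi\le C\eps$.
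\end{proof}

\begin{theorem}\label{zeroone}
Let $\gamma<1<\gamma+a$ and $\psi<1$. For every admissible plan,
\[
R(c)=\begin{cases}0,&\text{if $c$ is ruinable},\\ J(c),&\text{otherwise}.\end{cases}
\]
\end{theorem}

\begin{proof}
The second case follows from Theorem \ref{equiv} and Proposition \ref{amplify}. Let $c$ be ruinable, let $\eps<U_0$, and take a corresponding model $\Q$. We may let $\tau$ be the first time at which $\Pi=\eps$, or $T$ if there is none. Let $\tau'$ and $\Q'$ be given by Lemma \ref{eqv}(i) with $G=U$. In the notation \eqref{YQ}, where $\theta'<0$, define on $[0,\tau']$
\[
y_t=\eps^\rho-\int_0^t\alpha_sds,\qquad
Z_t=\E^{\Q'}_t\big[e^{-\delta\theta'\tau'}(U_{\tau'}e^{K_{\tau'}})^p;\ \tau'<\tau\big],\qquad
\hat Y=2^p(y^{\theta'}+Z).
\]
Since $\Pi\ge\eps$ on this interval, $y_t\ge e^{-\delta t}(U_te^{K_t})^\rho>0$, with equality at $\tau'$ on $\{\tau'=\tau\}$. The drift of $\hat Y$ under $\Q'$ is
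\[
2^p|\theta'|y^{\theta'-1}\alpha\le|\theta'|\hat Y^{1-1/\theta'}\alpha .
\]
So the process $\hat U$ which corresponds to $\hat Y$ through \eqref{YQ} has nonincreasing $\Lambda^{\Q'}$ on $[0,\tau']$. It also satisfies $\hat U_{\tau'}\ge2U_{\tau'}$ and $\hat U_0\le C\eps$.

Let $n$ be the smallest index in \eqref{approx} with $U^n_{\tau'}\le2U_{\tau'}$. It is $\F_{\tau'}$-measurable. After $\tau'$, continue $\hat U$ as $(\hat U_{\tau'}/U^n_{\tau'})U^n$. The factor is at least one, so $\Lambda$ is nonincreasing there and $\hat U_T\ge\xi$. Continue the distortion as $-az$, where $z$ belongs to $U^n$. For each fixed $n$ the density \eqref{worst} is a positive martingale. We thus obtain a model $\Q''\sim\Pp$ for which $\hat U$ is a $\Q''$-upper solution. Hence $R(c)\le C\eps$.
\end{proof}

\begin{Remark}
Fix $\psi<1$, the sum $\gamma+a>1$ and an admissible plan. Then $U$ does not depend on how the sum is split, and $\Pi$ decreases in $a$. So, as weight is moved from $\gamma$ to $a$, the robust certainty equivalent stays constant except for at most one jump, which is to zero.
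\end{Remark}

The following criterion holds for both signs of $\psi-1$.

\begin{prop}\label{moment}
Suppose that for some $s>a$ and $\eta\in[0,1]$ the process $G=U\exp(\eta\int_0^\cdot g(c/U)dt)$ satisfies $\sup_\tau\E[G_\tau^{-s}]<\infty$, where $\tau$ ranges over stopping times. Then $R(c)=J(c)$.
\end{prop}

\begin{proof}
We may assume $\eta>0$. Indeed, if $\eta=0$, H\"older's inequality bounds $\E[U_\tau^{-(1-h)s}N_\tau^h]$. For small $h>0$ this is the hypothesis with $s'=(1-h)s+hq>a$ and $\eta=hq/s'$.

If $\psi>1$, then $g$ is bounded below, so $Ge^K\le C\Pi$. If $\psi<1$, then
$e^{-\delta t}(U_te^{K_t})^\rho\le(G_te^{K_t})^\rho\exp(-\eta\int_0^tk\,ds)$, and so
\[
\Pi_\tau^\rho=\int_0^\tau k_te^{-\delta t}(U_te^{K_t})^\rho dt+e^{-\delta\tau}(U_\tau e^{K_\tau})^\rho\le\frac1\eta\sup_{t\le\tau}(G_te^{K_t})^\rho .
\]
In both cases $\inf_{t\le\tau}G_te^{K_t}\le C\Pi_\tau$.

Suppose that $R(c)<J(c)$. By Proposition \ref{amplify}, for every $\eps>0$ there are then $\Q$ and $\tau$ with $G_\tau e^{K_\tau}\le\eps$ $\Q$-a.s. Put $\mu=s/a-1>0$. Since $e^{sK}/D=\mathcal E(\mu M^\Q)^{-1/\mu}$, Jensen's inequality gives
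\[
\E[G_\tau^{-s}]\ge\E^\Q[G_\tau^{-s}/D_\tau]\ge\eps^{-s}\,\E^\Q\big[\mathcal E(\mu M^\Q)_\tau^{-1/\mu}\big]\ge\eps^{-s}.
\]
This contradicts the hypothesis.
\end{proof}

\section{The financial market and the two optimization problems}

\subsection{Budget sets and the market model}

A \emph{budget set} $\mathcal A$ is a convex set of plans which contains a plan $c^0$ whose consumption and bequest are at least some constant $b>0$. Over the admissible plans in $\mathcal A$ we compare
\[
{\bf(P1)}\quad\sup_c J(c)\qquad\qquad\text{and}\qquad\qquad{\bf(P2)}\quad\sup_c\ \inf_{\Q\sim\Pp}I(c;\Q)=\sup_cR(c).
\]
This formulation allows any number of assets, incomplete markets, labor income and convex constraints, as long as a safe plan is available.

Our examples have a bond with constant interest rate $r>0$ and one stock,
\[
dP_t=P_t\big[r\,dt+\sigma_t(\lambda_tdt+dW^1_t)\big],
\]
where $\sigma>0$ and $\lambda$ are progressive and pathwise square integrable. Let $\pi/\sigma$ be the proportion of wealth in the stock. Then wealth satisfies
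\[
dX_t=X_t\big[(r+\pi_t\lambda_t)dt+\pi_tdW^1_t\big]-c_tdt,\qquad X_0=x_0>0 .
\]
The plans financed with $X>0$ and $\xi=X_T$ form a budget set.

We record a concavity property for $q>0$. With $Z=Uz$,
\[
U\,d\Lambda=dU-Z\cdot dW+\Big(Ug(c/U)-\frac{\Gamma|Z|^2}{2U}\Big)dt .
\]
The bracket is concave and positively homogeneous in $(c,U,Z)$, hence superadditive. So a sum of lower solutions is a lower solution for the sum of the plans. Consequently the utility process is superadditive in the plan. It is also increasing and positively homogeneous, and it equals $b$ for the constant plan $b$.

The next lemma solves (P1) in the examples. Its BSDE is the standard one of \cite{SS,Xing}, and the perturbation by the candidate optimum is taken from \cite{HHJ}. Put
\[
\Theta(L)=\frac{\delta^\psi L^{1-\psi}}{1-\psi}+\frac\delta\rho-r .
\]

\begin{lemma}\label{verif}
Let $\gamma+a>1$, and let the positive continuous process $L$ satisfy
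\begin{equation}\label{L}
d\log L=\Big[\Theta(L)-\frac{(\lambda-q\chi^1)^2}{2\Gamma}+\frac q2|\chi|^2\Big]dt+\chi\cdot dW,\qquad L_T=1 .
\end{equation}
Let $c^*$ and $X^*$ be generated by
\begin{equation}\label{rule}
\pi^*=\frac{\lambda-q\chi^1}{\gamma+a},\qquad \frac{c^*}{X^*}=\delta^\psi L^{1-\psi}.
\end{equation}
If $(LX^*)^{-q}$ is of class (D), then $c^*$ is the unique solution of (P1), and its utility process is $LX^*$.
\end{lemma}

\begin{proof}
For any strategy, the process $U=LX$ has
\[
\frac{d\Lambda}{dt}=-\frac\Gamma2(\pi-\pi^*)^2+\Big[g\Big(\frac c{LX}\Big)-\frac cX+\Theta(L)+r\Big].
\]
The bracket has maximum zero, attained only at $c/X=\delta^\psi L^{1-\psi}$. So $LX$ is an upper solution, and it is a solution only under \eqref{rule}. By Lemma \ref{comp}(ii), $LX^*$ is the utility process of $c^*$.

Let $c$ be admissible, with wealth $X$ and utility process $U^c$. The process $L(X+\eps X^*)$ is an upper solution for $c+\eps c^*$, hence for $c$. Its power $-q$ is of class (D). Lemma \ref{comp}(ii) gives $J(c)\le(1+\eps)L_0x_0$, so $c^*$ is optimal.

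If $c$ is optimal too, the lower solution $U^c+LX^*$ for $c+c^*$ lies below the upper solution $L(X+X^*)$ and has the same initial value. They coincide by Lemma \ref{comp}(iii). Hence the summed strategy obeys \eqref{rule}, and $c=c^*$.
\end{proof}

\subsection{Robust decisions}

\begin{theorem}\label{policy}
Let $\mathcal A$ be any budget set.

(i) (P1) and (P2) have the same value, and every solution of (P2) solves (P1).

(ii) If $\gamma+a<1$ or $\gamma+a\psi>1$, then (P1) and (P2) have the same solutions.
\end{theorem}

\begin{proof}
By Theorem \ref{equiv} we may assume $\gamma<1<\gamma+a$.

\medskip
Step 1: Proof of (i).

For an admissible $c\in\mathcal A$, the plan $c^\eps=(1-\eps)c+\eps c^0$ has utility process at least $\eps b$. Proposition \ref{moment} with $\eta=0$ gives $R(c^\eps)=J(c^\eps)\ge(1-\eps)J(c)$. Together with $R\le J$, this proves (i).

\medskip
Step 2: If $c$ solves (P1), then for every stopping time $\tau$,
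\begin{equation}\label{grad}
\E\Big[N_\tau U_\tau^{-1}\exp\Big(-\int_0^\tau k\,dt\Big)\Big]\le\frac{N_0}b .
\end{equation}

Let $U^\eps$ be the utility process of the plan $c+\eps b$, for $0<\eps\le1$, and let $Y^\eps=e^{-\delta\theta t}(U^\eps)^{-q}$. Superadditivity gives $U^\eps\ge U+\eps b$. Since $(c+\eps c^0)/(1+\eps)\in\mathcal A$, optimality gives $U_0^\eps\le(1+\eps)U_0$. The process $Y^\eps\le Y$ is a subsolution for the plan $c$. By Lemma \ref{comp}(iii),
\begin{equation}\label{pert}
\E\Big[(Y_\tau-Y^\eps_\tau)\exp\Big(\int_0^\tau\Delta^\eps dt\Big)\Big]\le Y_0-Y_0^\eps\le q\eps Y_0 .
\end{equation}
The processes $Y^\eps$ increase as $\eps\downarrow0$ and lie between two positive continuous processes. So $|\Delta^\eps|\le\Xi\alpha$ for a finite random variable $\Xi$ independent of $\eps$. Hence \eqref{pert} forces $Y^\eps_t\uparrow Y_t$ a.s.\ for each $t$, and then $\int_0^\tau\Delta^\eps dt\to(\theta-1)\int_0^\tau k\,dt$. Moreover,
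\[
Y_\tau-Y_\tau^\eps\ge Y_\tau\big(1-(1+\eps b/U_\tau)^{-q}\big).
\]
Divide \eqref{pert} by $q\eps b$ and apply Fatou's lemma. Since $N=Ye^{\theta\int k\,dt}$, this gives \eqref{grad}.

\medskip
Step 3: Proof of (ii).

Let $c$ solve (P1), and let $h\in[0,1]$. By H\"older's inequality, \eqref{grad} and $\E[N_\tau]\le N_0$, the expectation of $N_\tau U_\tau^{-h}\exp(-h\int_0^\tau k\,dt)$ is bounded in $\tau$. Since $k=\rho g(c/U)+\delta$, this means that
\[
\sup_\tau\E\Big[U_\tau^{-(q+h)}\exp\Big(-(q+h\rho)\int_0^\tau g(c/U)dt\Big)\Big]<\infty .
\]
Now
\[
q+p=a,\qquad q+p\rho=\frac{\gamma+a\psi-1}{\psi}>0,\qquad p<1 .
\]
So we can choose $h\in(p,1]$ with $q+h\rho>0$. Proposition \ref{moment} applies with $s=q+h>a$ and $\eta=(q+h\rho)/(q+h)\in(0,1)$. Thus $R(c)=J(c)$, and $c$ solves (P2).
\end{proof}

\begin{Remark}
For the recursive penalty and a positive bequest, Theorem \ref{policy} gives the $\gamma+a$ rule conjectured in \cite[Remark 4.3]{PZ}. For $\gamma>1$, as assumed there, it holds in every market with a safe plan and for every $\psi\ne1$. The Heston example of \cite{PZ} has no bequest and scales the penalty by the value function. That penalty leads to the same Bellman equation, but our theorems concern \eqref{rec}.
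\end{Remark}

\subsection{Sharpness of the threshold}

\begin{theorem}\label{sharp}
Let $\gamma+a\psi\le1<\gamma+a$ and $d=1$. There is a complete market with constant interest rate, unit volatility and an equivalent martingale measure in which (P1) has a unique solution $c^*$ and
\[
R(c^*)=0<J(c^*).
\]
In this market (P2) has no solution.
\end{theorem}

\begin{proof}
The hypothesis implies $\gamma<1$, $\psi<1$ and $a(1-\psi)\ge q$. In the market below the investor consumes quickly because she expects very good investment opportunities. The adversary postpones them until her wealth is nearly gone.

\medskip
Step 1: The market.

Let $w(u)=(1+u)^{1/3}$. For $u\ge0$ and $|\beta|\le w(u)$ put
\[
L(u,\beta)=\exp\Big(\frac{C_0+\beta+2w(u)}q\Big),\qquad
\lambda(u,\beta)=\Big(\frac{q\,\Theta(L(u,\beta))}{\frac12+2w'(u)}\Big)^{1/2}.
\]
Here $L\ge e^{(C_0+w(u))/q}$. So for a large constant $C_0$ the function $\lambda$ is smooth and positive, and $\int_0^\infty\sup_\beta\lambda(u,\beta)^{-2}du\le T/2$. Solve
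\[
du=\lambda^2dt,\qquad d\beta=\lambda^2dt+\lambda\,dW,\qquad u_0=\beta_0=0,
\]
up to the first time $\bar\tau$ at which $|\beta|=w(u)$. In the clock $u$, the process $\beta$ is a Brownian motion with unit drift. So the exit occurs at a finite value of $u$, and $\bar\tau\le T/2$. On $[0,\bar\tau]$ we have
\[
q\,d\log L=\big(q\Theta(L)+\tfrac12\lambda^2\big)dt+\lambda\,dW .
\]
This is \eqref{L} with $\chi=\lambda/q$, so $\pi^*=0$ there.

Let $L^\circ$ solve $d\log L^\circ=\Theta(L^\circ)dt$ with $L^\circ_T=1$. It exists on $[0,T]$, because $(L^\circ)^{\psi-1}$ solves a linear equation and stays positive. Enlarge $C_0$ so that $L_{\bar\tau}>\max L^\circ$ and $h:=L_{\bar\tau}^{\psi-1}\le T/2$. With $l=\log(L_{\bar\tau}/L^\circ_{\bar\tau})$, define for $t>\bar\tau$
\[
\log L_t=\log L^\circ_t+l\Big(1-\frac{t-\bar\tau}h\Big)^+,\qquad
\lambda_t=\Big(2\Gamma\Big[\Theta(L_t)-\Theta(L_t^\circ)+\frac lh\Big]\Big)^{1/2}1_{\{t<\bar\tau+h\}}.
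\]
The bracket is positive because $\Theta$ is increasing. Then \eqref{L} holds after $\bar\tau$ with $\chi=0$. On this interval $\lambda$ and $L$ are $\F_{\bar\tau}$-measurable, and $L\le CL_{\bar\tau}$. Hence
\begin{equation}\label{second}
\int_{\bar\tau}^T\lambda^2dt\le C(1+l)\le Cw(u_{\bar\tau}).
\end{equation}

\medskip
Step 2: Solution of (P1).

Let $H=\mathcal E(-\int\lambda\,dW)$. On $[0,\bar\tau]$ it equals $e^{u/2-\beta}$. Stop $H$ at $\bar\tau$ or when $u$ reaches $j$. Under the resulting measure, $\beta$ is a driftless Brownian motion in the clock $u$. The probability that $u$ reaches $j$ before the exit tends to zero, because $w(j)=o(\sqrt j)$. So $\E[H_{\bar\tau}]=1$. After $\bar\tau$ the integrand is $\F_{\bar\tau}$-measurable, so $H$ is a martingale on $[0,T]$. It defines the unique equivalent martingale measure.

For $U=LX^*$ we have $qz=\lambda$ before $\bar\tau$ and $qz=q\lambda/\Gamma$ afterwards. By the same argument, $N=N_0\mathcal E(-q\int z\,dW)$ is a martingale. Since $g$ is bounded above, $U^{-q}\le CN$. Lemma \ref{verif} shows that $c^*$ is the unique solution of (P1).

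\medskip
Step 3: Decay of wealth.

On $[0,\bar\tau]$ we have $c^*/X^*\ge(1-\psi)\Theta(L)$ and $\Theta(L)dt\ge du/(2q)$. Since $\pi^*=0$,
\begin{equation}\label{decay}
\log X^*_t\le C-\frac{1-\psi}{2q}u_t\le C-\frac{u_t}{2a}.
\end{equation}
Given $\F_{\bar\tau}$, the bequest $\xi=X_T^*$ is lognormal. By \eqref{second},
\[
\frac1p\log\E_{\bar\tau}[\xi^p]\le Cw(u_{\bar\tau})-\frac{u_{\bar\tau}}{2a}.
\]
For $t\le\bar\tau$ we have $u_{\bar\tau}\ge u_t$ and $w(u_{\bar\tau})\le w(u_t)+(u_{\bar\tau}-u_t)^{1/3}$. So $G_t=\E_t[\xi^p]^{1/p}$ satisfies
\begin{equation}\label{Gbound}
a\log G_t\le Cw(u_t)-u_t/2,\qquad t\le\bar\tau .
\end{equation}

\medskip
Step 4: The doubling strategy.

Let $F(u,\beta)=e^{9w(u)}(1-y^2)^2$ with $y=\beta/w(u)$. Since $9w'=3/w^2$, and since $(1-y^2)^2$ increases in $u$ for fixed $\beta$ with $|y|\le1$,
\[
F_u+\tfrac12F_{\beta\beta}\ge\frac{e^{9w}}{w^2}\big(3(1-y^2)^2-2+6y^2\big)=\frac{e^{9w}}{w^2}(1+3y^4)>0 .
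\]
Thus $F(u,\beta)$ is a local submartingale under the martingale measure. Hence $B=HF(u,\beta)$ is a $\Pp$-local submartingale on $[0,\bar\tau]$. It is positive before $\bar\tau$, vanishes at $\bar\tau$, and satisfies $\log(B/B_0)\le u/2+10w(u)$. Lemma \ref{double} gives $\Q$ and $\tau$ such that, $\Q$-a.s.,
\[
\tau<\bar\tau,\qquad\ell\le u_\tau/2+10w(u_\tau),\qquad aK_\tau\le u_\tau/2+10w(u_\tau)-\sqrt{u_\tau/2}.
\]
Adding \eqref{Gbound}, we get
\[
a\log(G_\tau e^{K_\tau})\le C(1+u_\tau)^{1/3}-\sqrt{u_\tau/2}.
\]
As $\ell\to\infty$, the variable $u_\tau$ tends to infinity uniformly, so the right side tends to $-\infty$ uniformly. Lemma \ref{eqv}(ii) gives $R(c^*)=0$.

By Theorem \ref{policy}(i), the value of (P2) is $J(c^*)>0$ and $c^*$ is the only candidate for a solution. So (P2) has none.
\end{proof}

The same construction, driven by $W^1$, gives a budget set with these properties for every $d\ge1$.

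\begin{Remark}\label{class}
We comment on the class of alternative models.

(a) Off the threshold, finite entropy does not prevent the collapse. In Lemma \ref{double}, with constant $\ell$, replace $x-\sqrt x$ by $(1+\eps)x$ in the stopping rule and in the conclusion. Then $u^*$ has an exponential tail, so $\Q$ has finite relative entropy, and so does its stopped version $\Q'$. For small $\eps$ this weaker conclusion suffices in Step 4 of Theorem \ref{equiv}. It also suffices in Theorem \ref{sharp} when $\gamma+a\psi<1$, because then $(1-\psi)/q>1/a$ in \eqref{decay}.

(b) Novikov's condition does prevent it. Let $\gamma<1<\gamma+a$, let $c$ be admissible, and let $\E[e^{aK_T}]<\infty$. Then $Z=\mathcal E(\frac qaM)$ is a martingale and $De^{pK}=Z^{a/q}$. Suppose that a $\Q$-upper solution $\hat U$ starts below $U$, and let $\bar\tau$ be their first meeting time. By \eqref{ito} and H\"older's inequality,
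\[
\hat U_0^p\ge\E\big[Z_{\bar\tau}^{a/q}N_{\bar\tau}^{-p/q}\big]\ge\E[Z_{\bar\tau}]^{a/q}\,\E[N_{\bar\tau}]^{-p/q}\ge U_0^p,
\]
a contradiction. So $I(c;\Q)\ge J(c)$. Our negative results therefore do not conflict with equivalence theorems which impose such integrability on the adversary. They show for which parameters some restriction of this kind is needed.
\end{Remark}

\section{Application: Hull-White model}

The market of Theorem \ref{sharp} was built to reach the threshold. We now show that the failure also occurs with the uncorrelated lognormal volatility of Hull and White \cite{HW}. Let $d=2$ and
\[
dP_t=P_t\big[(r+\bar\lambda\sigma_t^2)dt+\sigma_tdW^1_t\big],\qquad d\sigma_t=\nu\sigma_tdW^2_t,
\]
with constants $r,\bar\lambda,\nu,\sigma_0>0$. The risk premium is linear in the variance, as in \cite{PZ}. We assume

\medskip
(H)\quad $1<\gamma+a<2$ and $\psi=2-\gamma-a$.

\medskip\noindent
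The second condition is Assumption 3.7 of \cite{PZ} for zero correlation. It goes back to \cite{KSS} and makes the Bellman equation linear. In our notation, (H) says that $q=1-\psi\in(0,1)$. Put
\[
\bar\pi=\frac{\bar\lambda}{\gamma+a},\qquad b_0=q\Big(r-\frac\delta\rho\Big)>0,\qquad b_1=\frac{q\Gamma\bar\pi^2}2,\qquad\kappa_t=b_0+b_1\sigma_t^2,
\]
and
\[
\Phi_t=\Phi(t,\sigma_t)=\E_t\Big[\delta^\psi\int_t^Te^{-\int_t^s\kappa}\,ds+e^{-\int_t^T\kappa}\Big].
\]

\begin{theorem}\label{HWthm}
Assume (H). The plan $c^*$ which holds the proportion $\bar\pi$ of wealth in the stock and consumes at the rate $c^*/X^*=\delta^\psi/\Phi$ is the unique solution of (P1).

(i) If $\gamma+a\psi>1$, it is also the unique solution of (P2).

(ii) If $\gamma<(\gamma+a-1)^2$, then $R(c^*)=0$ and (P2) has no solution.
\end{theorem}

\begin{proof}
Write $u_t=\int_0^t\sigma^2ds$ and $m_t=\int_0^t\sigma\,dW^1$.

\medskip
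Step 1: Solution of (P1).

The process $\Phi$ is positive, bounded and driven by $W^2$, and its drift is $\kappa\Phi-\delta^\psi$. Hence $L=\Phi^{-1/q}$ solves \eqref{L} with $\lambda=\bar\lambda\sigma$ and $\chi^1=0$, and \eqref{rule} is the stated plan. Put $k=\delta^\psi/\Phi$. The process $Z=\Phi\exp(-\int_0^\cdot(\kappa-k)dt)$ is a positive local martingale driven by $W^2$. The wealth equation gives
\[
(LX^*)^{-q}=x_0^{-q}\,\mathcal E(-q\bar\pi m)\,\Phi\exp\Big(-\int_0^\cdot(qr+b_1\sigma^2-qk)dt\Big)\le C\,\mathcal E(-q\bar\pi m)\,Z^q .
\]
Conditioning on $W^2$ shows that $\mathcal E(-q\bar\pi m)$ is the density process of a measure under which $W^2$ is still a Brownian motion. Under that measure the variables $Z_\tau^q$ are bounded in $L^{1/q}$, so $Z^q$ is of class (D). Therefore $(LX^*)^{-q}$ is of class (D) under $\Pp$. Lemma \ref{verif} gives the first claim, and Theorem \ref{policy} gives (i).

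\medskip
Step 2: Estimates on $[0,T/2]$.

From now on $\gamma<q^2$. Let $V_s=(\sigma_s/\sigma_0)^2$. For $t\le T/2$,
\[
\sigma^2\Phi(t,\sigma)\le\E\Big[\delta^\psi\sigma^2\int_0^Te^{-b_1\sigma^2\int_0^sV}ds+\sigma^2e^{-b_1\sigma^2\int_0^{T/2}V}\Big].
\]
As $\sigma\to\infty$ the random variable on the right tends to $\delta^\psi/b_1$. It is dominated by $C/\min_{[0,T]}V$, which is integrable. Jensen's inequality gives a bound in the other direction. So for each $\eta>0$ there is $C$ such that
\begin{equation}\label{kbound}
k_t\ge(1-\eta)b_1\sigma_t^2-C,\qquad\Phi_t\ge\frac1{C(1+\sigma_t^2)},\qquad t\le T/2 .
\end{equation}

We have $\bar\pi\bar\lambda-\bar\pi^2/2-b_1=s_0\bar\pi^2/2$ with $s_0=1+q-q^2$. The assumption $\gamma<q^2$ says that $s_0<a$. Fix $s\in(s_0,a)$. By \eqref{kbound},
\[
-s\log X^*_t\ge-C+\log\mathcal E(-s\bar\pi m)_t+\Big(\frac{s(s-s_0)\bar\pi^2}2-s\eta b_1\Big)u_t .
\]
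Choose $\eta$ and then $\eps>0$ so small that the last bracket is at least $2\eps^2$. The utility process $U=LX^*$ then satisfies
\begin{equation}\label{Ubound}
U_t^{-s}\ge C^{-1}\mathcal E(-s\bar\pi m)_t\,e^{2\eps^2u_t}(1+\sigma_t^2)^{-s/q},\qquad t\le T/2 .
\end{equation}

\medskip
Step 3: The doubling strategy.

We use the fact that $\sigma$ can be made to explode by a change of drift, as in Sin \cite{Sin}. Choose $\Sigma>\sigma_0$ with $\nu\eps(\Sigma-2\nu/\eps)>4/T$, and let $\tau_0$ be the hitting time of $\Sigma$ by $\sigma$. Up to $\tau_0\wedge(T/4)$, put $B'_t=\Pp(\tau_0\le T/4\mid\F_t)$. On $\{\tau_0>T/4\}$ set $\bar\tau=T/4$. On $\{\tau_0\le T/4\}$ put $n_t=(\sigma_t-\Sigma)/\nu$ and continue with
\[
B'_t=e^{\eps n_t}\cos\big(\eps n_t-\eps^2(u_t-u_{\tau_0})\big)
\]
until its first zero $\bar\tau$. After $\tau_0$, the process $n$ is a Brownian motion in the clock $u-u_{\tau_0}$. It\^o's formula shows that $B'$ is a local martingale driven by $W^2$.

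On $[\tau_0,\bar\tau]$ the argument of the cosine lies in $[-2,2]$. Hence $\sigma\ge\Sigma-2\nu/\eps+\nu\eps(u-u_{\tau_0})$, and the time spent after $\tau_0$ is at most
\[
\int_0^\infty\frac{du}{(\Sigma-2\nu/\eps+\nu\eps u)^2}<\frac T4 .
\]
So $\bar\tau\le T/2$ a.s. On $[0,\bar\tau]$ we also have $\sigma\le C(1+u)$ and $B'\le e^{2+\eps^2u}$.

The product $B=\mathcal E(-s\bar\pi m)B'$ is a local martingale on $[0,\bar\tau]$, positive before $\bar\tau$ and zero at $\bar\tau$. By \eqref{Ubound}, $B\le CU^{-s}$. Since $\rho<0$, we have $\Pi\le CUe^K$. Lemma \ref{double} therefore gives $\Q$ and $\tau$ with
\[
\Pi_\tau\le Ce^{-(1/s-1/a)\ell}\qquad\Q\text{-a.s.}
\]
So $c^*$ is ruinable, and $R(c^*)=0$ by Theorem \ref{zeroone}. By Theorem \ref{policy}(i), (P2) has no solution.
\end{proof}

\begin{Remark}
Take $\psi=0.2$ and $\gamma+a=1.8$. The investors with $(\gamma,a)=(1.2,\,0.6)$ and $(\gamma,a)=(0.5,\,1.3)$ obtain the same rule $c^*$ from their Bellman equations. For the first it is the unique robust optimum. For the second it has robust certainty equivalent zero, whatever the horizon and the market constants. She can come arbitrarily close to the common value by reserving a small part of her wealth for a safe plan, as in Step 1 of Theorem \ref{policy}, but she cannot attain it. For this particular model we have not decided the remaining case, in which $\gamma\ge(\gamma+a-1)^2$ and $\gamma+a\psi\le1$.
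\end{Remark}

\end{document}
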